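\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf Efficient scaled sparse factor regression under unknown noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential scaled sparse factor regression (SESS) estimates the layers of a sparse low-rank coefficient matrix by regressing principal components of the responses on the predictors. With $n$ observations, $p$ predictors and $q$ responses, its squared error bound for an $s$-sparse left singular vector has order $s/n+s/q$. We give a corrected procedure, free of tuning, that attains the order $s\log(p/s)/(nq)$. For $q=O(n)$ and nearly isotropic designs, we then find the exact optimal constant separately for each noise covariance with eigenvalues bounded away from zero and infinity. It is an explicit integral against a Marchenko--Pastur law. The procedure comes arbitrarily close to this constant without knowing the covariance or the sparsity. No estimator improves on it, even one that is given the loadings, the sparsity, and the covariance up to a rotation. The lower bound rests on a dimension-free rigidity property of orthogonally invariant convex functions.
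\end{abstract}

\section{Introduction}

When many outcomes are recorded on the same units, as with gene expression levels or returns of firms, they are often driven by a few combinations of a few predictors. Sparse reduced-rank regression describes this situation. The errors of different outcomes are usually correlated, and their covariance matrix is too large to be estimated consistently. Yet the correlation is useful, since combinations of responses that carry no signal help to predict the noise in those that do. This paper determines how much can be gained from it.

Earlier theory falls into two groups. The first treats the coefficient matrix as a whole and gives minimax or nearly minimax rates under white noise (Bunea et al., 2012; Ma et al., 2020). The second estimates its unit rank layers. When the squared singular values have order $q$, the squared error bounds for an $s$-sparse left singular vector or its latent factor have order $s\log p/n$ in Luo and Qi (2017), order $s\log(pq)/n$ in Zheng et al.\ (2019), and order $s/n+s/q$ in Theorem 1 of Zheng, Li, Wu and Wang (2020). The last paper, cited below as ZLWW, introduced SESS. Related layerwise methods appear in Uematsu et al.\ (2019) and Chen et al.\ (2020). For an identity design and white noise, the minimax rate was found by Cai et al.\ (2021). For a single response, the exact minimax constant is known (Su and Cand\`es, 2016; Guo et al., 2024).

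ZLWW ask what accuracy is lost by reducing the problem to univariate regressions, and how those regressions should be penalized under a general covariance. Their theorem uses a penalty that depends on unknown population quantities, and it has no matching lower bound. We know of no published result that identifies the best accuracy for a layer at a given, unknown, noise covariance.

We make three contributions. First, we correct the estimated factors so that each behaves as the response in a univariate Gaussian regression. This divides the squared error bound of ZLWW by $(n+q)/\log(p/s)$, with a universal penalty. Second, we use the discarded principal components to reduce the noise variance of that regression to an explicit value. Third, and mainly, we prove that this value is optimal at each covariance. The exact cost of not knowing the covariance follows.

Several ingredients come from earlier work. The univariate solver is the square-root SLOPE (Stucky and van de Geer, 2017; Derumigny, 2018), and its analysis follows Bellec et al.\ (2018). Rotational symmetry of data-dependent scores was exploited by L\"auter et al.\ (1998). Spectral preprocessing is used against dense confounding by \'Cevid et al.\ (2020), and for spiked matrices with invariant noise by Barbier et al.\ (2023). Our variance formula is related to the eigenvector overlaps of Ledoit and P\'ech\'e (2011). The last step of the lower bound is a planting argument of the kind used for all-or-nothing transitions (Reeves et al., 2019; Mossel et al., 2022). The main new tools are Lemmas \ref{rigid} and \ref{lan}, which expand the likelihood after the eigenvectors of the covariance have been integrated out.

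Section 2 describes the model and the method, and Section 3 states the results. Section 4 works out an example, and Section 5 lists the limitations. All proofs are in the Supplementary Material.

\section{Corrected scaled sparse factor regression}

\subsection{Model setting}

We observe $Y=XC^*+E$. The $n\times p$ design $X$ is fixed, with columns of length $\sqrt n$, and the rows of the $n\times q$ matrix $E$ are independent $N(0,\Sigma)$ vectors. Put $A=X/\sqrt n$. As in ZLWW,
\[
C^*=\sum_{k=1}^r C_k^*,\qquad C_k^*=u_k^*v_k^{*T},\qquad z_k=Au_k^*,\qquad v_k^*=d_kw_k,
\]
where $Z=(z_1,\dots,z_r)$ and $W=(w_1,\dots,w_r)$ have orthonormal columns and $d_1>\dots>d_r>d_{r+1}=0$. With $\theta_k=\sqrt n\,d_k$ and $\Theta=\operatorname{diag}(\theta_k)$, the model reads $Y=Z\Theta W^T+E$. Each $u_k^*$ has at most $s$ nonzero entries, and
\[
H=s\log(p/s).
\]
We take $r$ as given. Any consistent estimate of it may be substituted.

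Complete $W$ to an orthogonal matrix $(W,W_\perp)$, and set $E_1=EW$ and $E_2=EW_\perp$. Regressing $E_1$ on $E_2$ gives
\begin{equation}\label{reg}
E_1=E_2B+E_0,\qquad \Sigma_2=W_\perp^T\Sigma W_\perp,\qquad B=\Sigma_2^{-1}W_\perp^T\Sigma W.
\end{equation}
Here $E_0$ is independent of $E_2$, and its rows have covariance $\Gamma_{0n}=(W^T\Sigma^{-1}W)^{-1}$. An oracle knowing $W$ and $\Sigma$ could remove $E_2B$ and would face only the noise $E_0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_k$ for the $k$th coordinate vector. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$.

\subsection{Scalable estimation by CESS}

Fix $\epsilon\in(0,1]$ and an integer $J\ge0$. Let $|h|_{(1)}\ge\dots\ge|h|_{(p)}$ be the ordered absolute entries of $h$, and define
\[
\omega_j=(1+\epsilon)\sqrt{2\log\{6p/(\epsilon j)\}},\qquad \|h\|_\omega=\sum_j\omega_j|h|_{(j)}.
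\]
The square-root SLOPE estimate $\mathrm{SL}(y)$ is any minimizer of $\sqrt n\|y-Au\|+\|u\|_\omega$. Our corrected version of SESS is called CESS.

\medskip
\noindent\textbf{Algorithm CESS.}
\begin{enumerate}
\item Let $\widehat Z=(\widehat z_1,\dots,\widehat z_r)$ hold the top $r$ unit eigenvectors of $YY^T$. Compute the pilot estimates $\check u_k=\mathrm{SL}(\widehat z_k)$.
\item Let $\widetilde Z=(\widetilde z_1,\dots,\widetilde z_r)$ hold the unit eigenvectors, in decreasing order of eigenvalue, of the compression of $YY^T$ to the span of $A\check u_1,\dots,A\check u_r$.
\item Put $\widehat\Pi=I-\widehat Z\widehat Z^T$, $T=\widehat\Pi YY^T/\|\widehat\Pi YY^T\|$ and $T_j=T^j-n^{-1}\tr(T^j)I$. Let $\widehat\xi_k$ be the shortest vector of the form
\[
\widehat\Pi\widetilde z_k-\sum_{j=1}^JT_j\widehat\Pi\widetilde Zb_j,\qquad b=(b_1,\dots,b_J)\in\R^{rJ},\quad\|b\|\le J.
\]
Set $\bar z_k=\widetilde z_k-(I-\widetilde Z\widetilde Z^T)\widehat\xi_k$.
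\item Output $\widehat u_k=\mathrm{SL}(\bar z_k)$, $\widehat v_k=Y^T\widetilde z_k/\sqrt n$ and $\widehat C_k=\widehat u_k\widehat v_k^T$.
\end{enumerate}

Step 2 removes the mixing of layers caused by correlated noise. In Step 3, $\widehat\Pi\widetilde z_k$ estimates, up to sign, the noise in the $k$th principal component. The columns of $T_j\widehat\Pi\widetilde Z$ act as control variates. They are correlated with that noise, but they pass on almost none of the pilot error, because $T_j$ has trace zero and randomly oriented eigenvectors.

The algorithm uses linear algebra, $2r$ convex regressions and $r$ small constrained least squares problems. It uses neither $s$ nor $\Sigma$. Every fixed pair $(\epsilon,J)$ gives the same rate, and the optimal constant is approached as $\epsilon$ decreases and $J$ increases.

\section{Theoretical properties}

The rates require three conditions. Define the cone
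\[
\mathcal K(t)=\Big\{h\ne0:\ \sum_j\sqrt{\log(ep/j)}\,|h|_{(j)}\le t\sqrt H\|h\|\Big\}.
\]

\begin{condition}\label{c1}
The rank $r<q$ is fixed, $d_k^2-d_{k+1}^2\ge c_0d_1^2$ for $k\le r$ and a constant $c_0>0$, and $d_1^2/(1+q/n)\to\infty$.
\end{condition}

\begin{condition}\label{c2}
There are positive constants with $\gamma_lI\preceq\Sigma\preceq\gamma_uI$.
\end{condition}

\begin{condition}\label{c3}
We have $p/s\to\infty$ and $H=o(n)$. For some $\kappa\in(0,1]$ and every fixed $t$, $\|Ah\|^2\ge\{\kappa-o(1)\}\|h\|^2$ uniformly on $\mathcal K(t)$.
\end{condition}

The assumptions of ZLWW force a bounded rank and $d_k^2\asymp q$. For a given rank they imply Condition \ref{c1} when $q\to\infty$, which their bound needs in order to vanish. Condition \ref{c1} also allows much weaker factors. Condition \ref{c2} is theirs. Condition \ref{c3} is a weighted restricted eigenvalue condition, as is usual for SLOPE, and is stronger than their cone invertibility condition.

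The exact constant requires two more conditions.

\begin{condition}\label{c4}
We have $q/n\to c\in[0,\infty)$ and $\Gamma_{0n}\to\Gamma_0$. The spectral distribution of $\Sigma_2$ converges weakly to $F$. The $r\times r$ matrix measure $B^T\Sigma_2\mathbf 1\{\Sigma_2\in dt\}B$ converges weakly to $G(dt)$.
\end{condition}

\begin{condition}\label{c5}
We have $s\to\infty$, and $\|Ah\|/\|h\|\to1$ uniformly on $\mathcal K(t)$ for every fixed $t$.
\end{condition}

Condition \ref{c4} imposes no structure on $\Sigma$: under Condition \ref{c2}, every sequence with $q=O(n)$ has a subsequence satisfying it. The unit vectors in $\mathcal K(t)$ have Gaussian width $O(\sqrt H)$. By Gordon's inequality, the design requirements of Conditions \ref{c3} and \ref{c5} therefore hold w.h.p.\ for a normalized standard Gaussian design with $H=o(n)$.

Let $\mu$ be the Marchenko--Pastur law whose Stieltjes transform $m(\zeta)=\int(x-\zeta)^{-1}\mu(dx)$ solves
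\begin{equation}\label{mp}
\zeta=-\frac1{m(\zeta)}+c\int\frac{t\,F(dt)}{1+t\,m(\zeta)},\qquad\operatorname{Im}\zeta>0.
\end{equation}
Our central quantity is the $r\times r$ information matrix
\begin{equation}\label{info}
\cI=\int\Gamma(x)^{-1}\mu(dx),\qquad
\Gamma(x)=\Gamma_0+\lim_{y\downarrow0}\int\frac{G(dt)}{|1+t\,m(x+iy)|^2}.
\end{equation}
Lemma \ref{rmt} shows that the limit exists for $\mu$-almost every $x$, and that $\Gamma_0\preceq\cI^{-1}\preceq\lim W^T\Sigma W$.

To measure the effect of a remainder on a sparse regression, we use
\[
\cN(h)=\|h\|_\omega+\sqrt H(\|h\|+\|Ah\|),\qquad
\|x\|_*=\frac{\|x\|}{\sqrt n}+\sup_{h\ne0}\frac{x^TAh}{\cN(h)}.
\]
A standard Gaussian vector has $\|\cdot\|_*$ of order one. Signs are chosen so that $z_k^T\widehat z_k\ge0$ and $z_k^T\widetilde z_k\ge0$.

\begin{proposition}[Reduction to a univariate regression]\label{red}
Under Conditions \ref{c1}--\ref{c3}, for each $k$ there is $g\sim N(0,I_n)$, on an enlarged probability space, such that
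\[
\bar z_k=Au_k^*+\theta_k^{-1}(\widehat\sigma_kg+\rho),\qquad\|\rho\|_*=o_P(1).
\]
Here $\gamma_l-o_P(1)\le\widehat\sigma_k^2\le w_k^T\Sigma w_k+o_P(1)$, with equality on the right when $J=0$. If Condition \ref{c4} also holds, then for each $\eta>0$ there is $J_0(\eta)$ such that $\widehat\sigma_k^2\le(\cI^{-1})_{kk}+\eta$ w.h.p.\ whenever $J\ge J_0(\eta)$.
\end{proposition}

ZLWW control the correlation between the factor error and the predictors by the Cauchy--Schwarz inequality. Most of that error points in a uniformly random direction, so the correlation is far smaller. This part of the proof already sharpens their bound under their own assumptions, for arbitrary $p$.

\begin{corollary}\label{cor}
Assume Conditions 1--4 of ZLWW, with cone parameter $\xi>1$ and invertibility constant $F_2$, and let $n,q\to\infty$. For any $a_n\to\infty$, their Lasso estimate with penalty
\[
\omega=a_n\Big[\sqrt{\min\{\log(ep),n\}/(nq)}+1/q\Big]
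\]
is within Euclidean distance $2\sqrt s\,\omega/F_2$ of $u_k^*$ w.h.p.
\end{corollary}

\begin{theorem}[Accuracy of the layers]\label{upper}
Assume Conditions \ref{c1}--\ref{c3}, and put $\sigma_k^2=w_k^T\Sigma w_k$. For every $k\le r$, CESS satisfies
\begin{gather*}
\max\Big\{\kappa^2\|\widehat u_k-u_k^*\|^2,\ \frac\kappa n\|X(\widehat u_k-u_k^*)\|^2\Big\}
\le\{(1+\epsilon)^2+o_P(1)\}\frac{2\sigma_k^2H}{nd_k^2},\\
n\|\widehat v_k-v_k^*\|^2=O_P(q)+o_P(H),\\
n\|\widehat C_k-C_k^*\|_F^2+\|X(\widehat C_k-C_k^*)\|_F^2=O_P(q+H).
\end{gather*}
If Condition \ref{c4} holds and $J\ge J_0(\eta)$, one may take $\sigma_k^2=(\cI^{-1})_{kk}+\eta$.
\end{theorem}

When $d_k^2\asymp q$, the orders compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Loss & ZLWW, Theorem 1 & Theorem \ref{upper}\\
\hline
$\|\widehat u_k-u_k^*\|^2$ and $n^{-1}\|X(\widehat u_k-u_k^*)\|^2$ & $s(n+q)/(nq)$ & $H/(nq)$\\
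$n\|\widehat v_k-v_k^*\|^2$ & $n+q$ & $q+o(H)$\\
$n\|\widehat C_k-C_k^*\|_F^2$ and $\|X(\widehat C_k-C_k^*)\|_F^2$ & $s(n+q)$ & $q+H$\\
\hline
\end{tabular}
\end{center}
The order $q+H$ is the optimal unit rank rate of Bunea et al.\ (2012).

A worst case over all covariances in Condition \ref{c2} would hide the effect of correlation. We therefore fix $X$, $s$, $\Sigma$ and the loadings $v_1^*,\dots,v_r^*$. Let $\mathcal P_n$ consist of the models with these loadings, with any $s$-sparse vectors $u_k^*$ for which the $Au_k^*$ are orthonormal, and with any noise covariance $O\Sigma O^T$, where $O$ is orthogonal and $OW=W$. Let $L_k(u)$ be either $\min_\pm\|{\pm u}-u_k^*\|^2$ or $\min_\pm\|A(\pm u-u_k^*)\|^2$.

\begin{theorem}[Exact minimax error at each covariance]\label{exact}
Assume Conditions \ref{c1}--\ref{c5}, fix $k\le r$ and $\eta\in(0,1)$, and put
\[
\psi_k=\frac{2\,(\cI^{-1})_{kk}\,s\log(p/s)}{n\,d_k^2}.
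\]
\begin{enumerate}
\item[(a)] For all sufficiently small fixed $\epsilon$ and sufficiently large fixed $J$, CESS satisfies
\[
\sup_{\mathcal P_n}\mathbb P\{L_k(\widehat u_k)>(1+\eta)\psi_k\}\to0.
\]
\item[(b)] With the infimum taken over all estimators,
\[
\inf_{\widehat u}\sup_{\mathcal P_n}\mathbb P\{L_k(\widehat u)>(1-\eta)\psi_k\}\to1.
\]
\end{enumerate}
\end{theorem}

The estimators in (b) may use the sparsity, the loadings and the orbit of $\Sigma$, and may take unlimited time. Thus the reduction to univariate regressions costs nothing to first order, once the factors are corrected. For an estimator that depends on $Y$ only through $YY^T$, as the left vectors of SESS do, the lower bound holds at the single covariance $\Sigma$.

If $\Sigma$ is known as well, the same statement holds with $\Gamma_0$ in place of $\cI^{-1}$; see the end of the proof. The cost of not knowing the covariance is therefore exactly the factor $(\cI^{-1})_{kk}/(\Gamma_0)_{kk}$. For $c<1$, the law $\mu$ has mass $1-c$ at zero and $\Gamma(0)=\Gamma_0$, so this factor is at most $1/(1-c)$. In particular it equals one when $q=o(n)$.

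\section{An example}

Take $r=1$, $\Sigma_2=I$, $\Gamma_0=1$, $\|B\|^2=b>0$ and $c>0$. In the bulk of $\mu$, equation \eqref{mp} gives $|m|^2=1/x$ and $|1+m|^2=c|m|^2$. Hence $\Gamma(x)=1+bx/c$ and $\cI=(c/b)\,m(-c/b)$. By \eqref{mp} again, $\sigma^2=1/\cI$ is the positive solution of
\[
\sigma^2=1+\frac{bc\,\sigma^2}{b+c\,\sigma^2}.
\]
When $q=n$, the effective noise variance is $1$ for the oracle, $(1+\sqrt{1+4b})/2$ for the best feasible method, and $1+b$ without control variates. For $b=6$ these values are $1$, $3$ and $7$. Both the gain from the control variates and the remaining cost become arbitrarily large as $b$ increases.

\section{Discussion}

We have identified the best attainable accuracy for a sparse layer at each noise covariance, and a scalable method that attains it. The results are asymptotic, whereas the bounds of ZLWW hold with exponentially high probability, and we report no simulations. The proofs use Gaussian noise. The exact constant is proved for $q=O(n)$ and nearly isotropic designs. Correlated designs and the range $q/n\to\infty$ are covered by Theorem \ref{upper}, but we have not determined their optimal constants.

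\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2023). Fundamental limits in structured principal component analysis and how to reach them. \emph{PNAS} 120.
\item Bellec, P., Lecu\'e, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.
\item Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40.
\item Cai, T., Li, H. and Ma, R. (2021). Optimal structured principal subspace estimation: metric entropy and minimax rates. \emph{JMLR} 22.
\item \'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{JMLR} 21.
\item Chen, K., Dong, R., Xu, W. and Zheng, Z. (2020). Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.
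\item Derumigny, A. (2018). Improved bounds for square-root Lasso and square-root Slope. \emph{Electron. J. Stat.} 12.
\item Doob, J. (1959). A relativized Fatou theorem. \emph{PNAS} 45.
\item Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
\item L\"auter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. \emph{Ann. Statist.} 26.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151.
\item Lewis, A. (1996). Group invariance and convex matrix analysis. \emph{SIAM J. Matrix Anal. Appl.} 17.
\item Luo, R. and Qi, X. (2017). Signal extraction approach for sparse multivariate response regression. \emph{J. Multivariate Anal.} 153. arXiv:1508.01105.
\item Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica} 30.
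\item Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\item Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81.
\item Silverstein, J. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55.
\item Stucky, B. and van de Geer, S. (2017). Sharp oracle inequalities for square root regularization. \emph{JMLR} 18.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.
\item Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019). SOFAR: large-scale association network learning. \emph{IEEE Trans. Inform. Theory} 65.
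\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{JMLR} 11.
\item Zheng, Z., Bahadori, M., Liu, Y. and Lv, J. (2019). Scalable interpretable multi-response regression via SEED. \emph{JMLR} 20.
\item Zheng, Z., Li, Y., Wu, J. and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.
\end{list}}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\noindent The four lemmas used below are stated and proved at the end. The letter $C$ denotes constants that do not depend on $n$.

\subsection*{Proof of Proposition \ref{red}}

Put $\theta=\theta_1$, $\tau=\sqrt n/\theta$, $\varrho=\sqrt H/\theta$ and $\Pi=I-ZZ^T$. The conditions give $\theta_k\asymp\theta$, $\theta^2\gg n+q$ and $\theta^{-1}\ll\varrho\ll\tau\ll1$. Write $o_*$ for a vector whose $\|\cdot\|_*$ norm is $o_P(1/\theta)$. Since $\|x\|_*\le2\|x\|/\sqrt H$ for large $n$, every vector of length $o_P(\varrho)$ is $o_*$.

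\medskip
\textit{Step 1. Spectral expansions.} Write
\[
Q=YY^T-\tr(\Sigma)I=Z\Theta^2Z^T+\Delta,\qquad \Delta=Z\Theta E_1^T+E_1\Theta Z^T+\Delta_2,
\]
where $\Delta_2=EE^T-\tr(\Sigma)I$. Bernstein's inequality on a net of the sphere gives $\|\Delta_2\|=O_P(\sqrt{nq}+n)=o_P(\theta^2\tau)$. Also $\|Z^TE_1\|=O_P(1)$ and $\|Z^T\Delta_2Z\|=O_P(\sqrt q)$. Hence
\begin{equation}\label{delta}
\|\Delta\|=O_P(\theta^2\tau),\qquad\|Z^T\Delta Z\|=O_P(\theta).
\end{equation}
The Davis--Kahan theorem gives $\widehat Z=Z+O_P(\tau)$, and Weyl's inequality gives $\|\widehat\Pi Q\|\le\|\Delta\|$. Thus $\widehat\Pi QZ=\widehat\Pi Q\widehat\Pi Z=O_P(\theta^2\tau^2)$, and
\[
\widehat\Pi Z\Theta^2=-\widehat\Pi\Delta Z+O_P(\theta^2\tau^2)=-\Pi E_1\Theta+o_P(\theta^2\tau).
\]

Let $\widehat W$ hold the top $r$ right singular vectors of $Y$. By Wedin's theorem, $\widehat W\widehat W^T-WW^T=O_P(\sqrt{n+q}/\theta)$. Substituting the model in $\widehat\Pi Y=\widehat\Pi Y(I-\widehat W\widehat W^T)$ gives $\widehat\Pi Y=\Pi E_2W_\perp^T+o_P(\sqrt{n+q})$. We have shown that
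\begin{equation}\label{exp}
\widehat\Pi Z\Theta=-\Pi E_1+o_P(\sqrt n),\qquad
\widehat\Pi YY^T=\Pi E_2E_2^T\Pi+o_P(n+q).
\end{equation}

\medskip
\textit{Step 2. Consequences of rotational symmetry.} If $O$ is an orthogonal $n\times n$ matrix with $OZ=Z$, then $OY$ has the law of $Y$. Call a statistic $N$ equivariant if $N(OY)=ON(Y)$ for all such $O$. For an equivariant vector $x$, the direction of $\Pi x$ is uniform on the unit sphere of the range of $\Pi$. So, on an enlarged space,
\begin{equation}\label{sphere}
\Pi x=\frac{\|\Pi x\|}{\|\Pi g\|}(g-ZZ^Tg),\qquad g\sim N(0,I_n),\qquad\|ZZ^Tg\|_*=o_P(1).
\end{equation}
If $N$ is equivariant with a fixed number of columns, the column space of $\Pi N$ has an orthonormal basis of uniformly distributed vectors. Since $\E\|g\|_*=O(1)$ by Lemma \ref{slope},
\begin{equation}\label{span}
\|\Pi Nb\|_*\le O_P(n^{-1/2})\|\Pi Nb\|\quad\text{simultaneously for all }b.
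\end{equation}

Call a random $n\times r$ matrix $D$ \emph{small} if its columns have the form $Ah$ with $\cN(h)=O_P(H/\theta)$. Then
\begin{equation}\label{small}
\|D\|=O_P(\varrho),\qquad\|D^Tx\|\le O_P(H/\theta)\|x\|_*\quad\text{for all }x.
\end{equation}
Small matrices are closed under sums and under right multiplication by $O_P(1)$ matrices. Condition \ref{c3} gives $\|u_k^*\|=O(1)$ and $\cN(u_k^*)=O(\sqrt H)$, so $ZR$ is small whenever $R=O_P(\varrho)$.

Now let $M$ be symmetric, with $\|M\|\le1$ and $M(OY)=OM(Y)O^T$. We claim that for small $D$ with $Z^TD=o_P(\varrho)$,
\begin{equation}\label{rip}
\Pi MD=n^{-1}\tr(M)D+o_*\quad\text{in each column}.
\end{equation}
The set $\mathcal T=\{\Pi Ah:\cN(h)\le\sqrt H\}$ is convex and symmetric, lies in the unit ball, and has Gaussian width $O(\sqrt H)$. Put $M_0=\Pi M\Pi-(n-r)^{-1}\tr(\Pi M)\Pi$. It has the same law as $OM_0O^T$, where $O$ is an independent uniform rotation of the range of $\Pi$.

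Given $M_0$, the process $x^TOM_0O^Tx$ on $\mathcal T$ is centered. Its increment between $x$ and $x'$ is a $C\|x-x'\|$-Lipschitz function of $O$. By concentration on the special orthogonal group, the increment has sub-Gaussian norm at most $C\|x-x'\|/\sqrt n$. Talagrand's comparison inequality bounds the expected supremum of such a process by $Cn^{-1/2}$ times the Gaussian width (Vershynin, 2018, Theorem 5.2.7 and Corollary 8.6.3). By polarization,
\[
\sup_{x,x'\in\mathcal T}|x^TM_0x'|=O_P(\sqrt{H/n}).
\]
Together with $\|M_0D\|/\sqrt n=o_P(1/\theta)$, this shows that the columns of $M_0D$ are $o_*$. The remaining terms in \eqref{rip} have length $o_P(\varrho)$, which proves the claim.

\medskip
\textit{Step 3. The pilot and its rotation.} The vector $\widehat z_k$ is equivariant, and $ZZ^T\widehat z_k$ lies in the span of a fixed set of at most $rs$ columns of $A$. By \eqref{sphere} and Lemma \ref{slope},
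\[
(A\check u_1,\dots,A\check u_r)=ZZ^T\widehat Z+D_0
\]
with $D_0$ small. The singular values of this matrix tend to one. Hence $\widetilde Z=ZR+D_1$, where $R=Z^T\widetilde Z$ and $D_1=\Pi\widetilde Z$ is small. In particular $R^TR=I+O_P(\varrho^2)$.

The matrix $\Pi\Delta Z=\Pi QZ$ is equivariant. Thus \eqref{delta}, \eqref{span} and \eqref{small} give $D_1^T\Delta Z=O_P(H)$, and
\begin{equation}\label{ritz}
\widetilde Z^TQ\widetilde Z=R^T\Theta^2R+O_P(\theta+H).
\end{equation}
The left side is diagonal with decreasing entries, so it equals $\Theta^2+O_P(\theta+H)$ by Weyl's inequality. Therefore $\Theta^2R-R\Theta^2=O_P(\theta+H)$. The gaps in Condition \ref{c1} and the sign convention give $R=I+O_P(\theta^{-1}+\varrho^2)$. Consequently
\begin{equation}\label{D}
D=\widetilde Z-Z\ \text{is small},\qquad Z^TD=o_P(\varrho).
\end{equation}

\medskip
\textit{Step 4. Cancellation of the pilot error.} Define
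\[
\mathcal M_b(N)=\widehat\Pi Ne_k-\sum_jT_j\widehat\Pi Nb_j,
\]
and write $\widehat\xi_k=\mathcal M_{\widehat b}(\widetilde Z)$. Let $\xi$ be the shortest vector in the convex set $\{\mathcal M_b(Z):\|b\|\le J\}$. It is equivariant and has length $O_P(\tau)$.

Since $\sup_b\|\mathcal M_b(D)\|=o_P(\tau)$, we have $\|\mathcal M_{\widehat b}(Z)\|\le\|\xi\|+o_P(\tau)$. By convexity,
\[
\|\mathcal M_{\widehat b}(Z)-\xi\|^2\le\|\mathcal M_{\widehat b}(Z)\|^2-\|\xi\|^2=o_P(\tau^2).
\]
So $\Pi\mathcal M_{\widehat b}(Z)=\Pi\xi+o_*$ by \eqref{span}. Next, $\tr\widehat\Pi=n-r$ and $|\tr(T_j\widehat\Pi)|\le r$, so \eqref{rip} gives $\Pi\mathcal M_{\widehat b}(D)=De_k+o_*$. Hence
\[
\Pi\widehat\xi_k=\Pi\xi+De_k+o_*,\qquad\|\Pi\widehat\xi_k\|_*=O_P(1/\theta).
\]
By \eqref{small}, \eqref{D} and $\|\widehat\xi_k\|=O_P(\tau)$, the vector
\[
(\widetilde Z\widetilde Z^T-ZZ^T)\widehat\xi_k=D\widetilde Z^T\widehat\xi_k+ZD^T\Pi\widehat\xi_k+ZD^TZZ^T\widehat\xi_k
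\]
has length $O_P(\varrho\tau+\varrho^2)=o_P(\varrho)$. Since $\widetilde z_k=z_k+De_k$, the pilot error cancels and
\[
\bar z_k=z_k-\Pi\xi+o_*.
\]
Apply \eqref{sphere} to $-\xi$. As $Z^T\xi=(\widehat\Pi Z)^T\xi=O_P(\tau^2)$, we obtain the asserted representation with $\widehat\sigma_k^2=\theta_k^2\|\xi\|^2/n+o_P(1)$.

\medskip
\textit{Step 5. The variance.} The choice $b=0$ and \eqref{exp} give the bound $w_k^T\Sigma w_k+o_P(1)$, with equality when $J=0$.

Put $K_0=\Pi E_2E_2^T\Pi/n$, whose norm has exact order $1+q/n$. By \eqref{exp}, $T=T^\circ+o_P(1)$ with $T^\circ=K_0/\|K_0\|$. Hence, uniformly in $b$,
\[
-\theta_k\mathcal M_b(Z)=\sum_{l=1}^rf_l(T^\circ)E_1e_l+o_P(\sqrt n).
\]
Here the $f_l$ are polynomials of degree at most $J$ with bounded coefficients, and $n^{-1}\tr f_k(T^\circ)=1$. Substitute \eqref{reg}, condition on $E_2$, and apply Chebyshev's inequality to the finitely many monomials. The squared length of the sum, divided by $n$, is at least
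\[
\gamma_ln^{-1}\tr\{f_k(T^\circ)^2\}-o_P(1)\ge\gamma_l-o_P(1).
\]

Now assume Condition \ref{c4}, and let $\nu$ be as in Lemma \ref{rmt}. Put $f(x)=\Gamma(x)^{-1}\cI^{-1}e_k$, except that $f=0$ on a $\mu$-null set carrying the singular part of $\nu$. Then $f$ is bounded,
\[
\int f\,d\mu=e_k,\qquad\int f^Td\nu\,f=(\cI^{-1})_{kk}.
\]
Polynomials are dense in $L^2(\mu+\tr\nu)$. So there is an $\R^r$-valued polynomial $\phi(x)=\sum_j\phi_jx^j$ with $\int\phi\,d\mu=e_k$ and $\int\phi^Td\nu\,\phi<(\cI^{-1})_{kk}+\eta$.

Take $b_j=-\|K_0\|^j\Theta\phi_j/\theta_k$ for $j\ge1$. This choice is feasible w.h.p.\ once $J$ is large enough. Lemma \ref{rmt}, applied to the $n-r$ rows of the noise in the range of $\Pi$, gives $\theta_k^2\|\mathcal M_b(Z)\|^2/n\to\int\phi^Td\nu\,\phi$ in probability. This proves the last assertion. \qed

\subsection*{Proof of Corollary \ref{cor}}

The rank is bounded, so we may take it fixed. Then $\theta^2\asymp nq$, and Step 1 above applies. Repeat the derivation of \eqref{ritz} with $\widehat Z$ in place of $\widetilde Z$, using only \eqref{delta} and $\|\Pi\widehat Z\|=O_P(\tau)$. This gives $Z^T\widehat Z=I+O_P(\theta^{-1}+\tau^2)$.

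Since $\Pi\widehat z_k$ has a uniform direction and length $O_P(\tau)$,
\[
\|A^T\Pi\widehat z_k\|_\infty=O_P\big(\sqrt{\min\{\log(ep),n\}}/\theta\big).
\]
Thus $\|A^T(\widehat z_k-z_k)\|_\infty=o_P(\omega)$. Theorem 3 of Ye and Zhang (2010) bounds the Lasso error by $2\xi\sqrt s\,\omega/\{(\xi+1)F_2\}$ whenever this quantity is at most $\omega(\xi-1)/(\xi+1)$. \qed

\subsection*{Proof of Theorem \ref{upper}}

The bounds for $\widehat u_k$ follow from Proposition \ref{red} and Lemma \ref{slope} with $s_1=s$. By \eqref{D} and $\|E\|=o_P(\theta)$,
\[
\sqrt n(\widehat v_k-v_k^*)=E^Tz_k+W\Theta Z^TDe_k+E^TDe_k=E^Tz_k+o_P(\sqrt H),
\]
and $\E\|E^Tz_k\|^2=\tr\Sigma\le\gamma_uq$. Finally,
\[
\sqrt n(\widehat C_k-C_k^*)=\theta_k(\widehat u_k-u_k^*)w_k^T+\sqrt n\,\widehat u_k(\widehat v_k-v_k^*)^T.
\]
Both $\|\widehat u_k\|$ and $\|A\widehat u_k\|$ are $O_P(1)$. Taking Frobenius norms before and after multiplying by $A$ completes the proof. \qed

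\subsection*{Proof of Theorem \ref{exact}}

Theorem \ref{upper} applies with $\kappa=1$ along every sequence of models in $\mathcal P_n$, with the same $\cI$ and $J_0$. This proves (a). We prove (b) in three steps.

\medskip
\textit{Step 1. A prior on $\mathcal P_n$.} Let $Z_0$ be an orthonormal basis for the span of the first $r$ columns of $A$. From the other columns form $s'=s-r$ disjoint groups of size $m_0=\lfloor(p-r)/s'\rfloor$. Then $s'\log m_0=H+o(H)$ and $s=o(H)$. Let $\cS$ contain one column from each group, chosen uniformly and independently. Sum these columns, project the sum orthogonally to $Z_0$, and normalize it to obtain a unit vector $x_\cS$.

Let $P_\cS$ project onto the span of $Z_0$ and the columns in $\cS$. By Condition \ref{c5}, the Gram matrix of any $2s$ columns is $I+o(1)$ in operator norm, and so are its Schur complements. With $\rho=|\cS\cap\cS'|/s'$, it follows that, uniformly over pairs,
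\begin{equation}\label{overlap}
x_\cS^Tx_{\cS'}=\rho+o(1),\qquad\|P_\cS x_{\cS'}\|^2=\rho+o(1).
\end{equation}
Define
\begin{gather*}
\iota=(2-\eta)H,\qquad a=\sqrt{\iota/(\cI^{-1})_{kk}}\ \cI^{-1}e_k,\qquad\alpha=\Theta^{-1}a,\\
Z_\cS=Z_0(I-\alpha\alpha^T)^{1/2}+x_\cS\alpha^T.
\end{gather*}
Then $a^T\cI a=\iota$, $\|\alpha\|\to0$ and $\alpha_k^2=(1-\eta/2)\psi_k$. The columns of $Z_\cS$ are orthonormal and lie in the span of $s$ columns of $A$, so they define admissible left vectors. Independently of $\cS$, rotate $\Sigma$ by a uniform orthogonal matrix fixing $W$.

After subtracting a known matrix, the data are $Y_1=x_\cS a^T+E_1$ and $E_2$. The noise is independent of $\cS$ and has the law considered in Lemma \ref{lan}.

\medskip
\textit{Step 2. Posterior draws have vanishing overlap.} With $\ell$ as in Lemma \ref{lan}, the posterior weight of $\cS'$ is proportional to
\[
\mathcal L(\cS')=\exp\{\ell(Y_1-x_{\cS'}a^T)-\ell(Y_1)\}.
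\]
Apply that lemma to all vectors $x_\cS$ and $x_\cS-x_{\cS'}$. Uniformly in $\cS'$,
\[
\mathcal L(\cS')=e^{o_P(H)}\mathcal L_0(\cS'),\qquad
\log\mathcal L_0(\cS')=\sqrt\iota\,x_{\cS'}^Tg+\iota\,x_\cS^Tx_{\cS'}-\iota/2,
\]
where $g$ is standard Gaussian and independent of $\cS$. Since $\|P_\cS g\|=O_P(\sqrt s)$, \eqref{overlap} gives, again uniformly,
\begin{align*}
\log\E\{\mathcal L_0(\cS')\mid\cS,P_\cS g\}
&=\sqrt\iota\,x_{\cS'}^TP_\cS g+\iota\,x_\cS^Tx_{\cS'}-\tfrac\iota2\|P_\cS x_{\cS'}\|^2\\
&=\rho\iota/2+o_P(H).
\end{align*}
The prior probability of overlap $\rho$ is at most $2^sm_0^{-\rho s'}=e^{-\rho H+o(H)}$. Fix $\rho_0>0$. By the conditional Markov inequality,
\[
m_0^{-s'}\sum_{\cS':\,\rho\ge\rho_0}\mathcal L(\cS')\le\exp\{-\rho_0\eta H/2+o_P(H)\}=o_P(1).
\]
The full sum $m_0^{-s'}\sum_{\cS'}\mathcal L(\cS')$ is the density of the data relative to the law with $a=0$. It is therefore below $t$ with probability at most $t$. So the posterior mass of $\{\rho\ge\rho_0\}$ tends to zero in probability.

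The pair formed by $\cS$ and a posterior draw has the same law as two conditionally independent posterior draws. Hence the $k$th left vectors of two such draws are at squared distance $\{2+o_P(1)\}\alpha_k^2$, in both metrics.

\medskip
\textit{Step 3. Conclusion.} Under the prior, $u_k^*$ lies within $o(1)$ of a fixed vector of length $1+o(1)$. Any estimator can be aligned in sign with that vector, so the sign in $L_k$ may be ignored.

Suppose an estimator has loss at most $(1-\eta)\psi_k$ with Bayes probability at least $c_1>0$ along a subsequence. Fix an integer $N\ge2/\eta$. By Jensen's inequality, with probability at least $c_1^N$ it has this accuracy for each of $N$ independent posterior draws $u^{(1)},\dots,u^{(N)}$. However, w.h.p.\ every vector $u$ satisfies
\begin{align*}
\frac1N\sum_i\|u-u^{(i)}\|^2&\ge\frac1{2N^2}\sum_{i,j}\|u^{(i)}-u^{(j)}\|^2\\
&=\{1-1/N+o_P(1)\}\alpha_k^2>(1-\eta)\psi_k.
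\end{align*}
The same holds after multiplication by $A$. This contradiction proves (b). \qed

\medskip
If $\Sigma$ is known as well, omit the random rotation. The expansion of Lemma \ref{lan} is then exact with $\Gamma_{0n}^{-1}$ in place of $\cI$, which gives the oracle lower bound. It is attained by applying Lemma \ref{slope} to $(YW-YW_\perp B)e_k/\theta_k=z_k+E_0e_k/\theta_k$.

\subsection*{Lemmas and their proofs}

\begin{lemma}\label{slope}
Assume Condition \ref{c3} and let $g\sim N(0,I_n)$. Then $\E\|g\|_*=O(1)$. Suppose that $y=Au+\sigma(g+\rho)$, where $\sigma>0$, $\|\rho\|_*=o_P(1)$, and $u$ is supported on a deterministic set whose size $s_1$ is a fixed multiple of $s$. The quantities $u,\sigma,\rho$ may depend on $g$. Then $h=\mathrm{SL}(y)-u$ satisfies $\cN(h)=O_P(\sigma H)$ and
\[
\max\{\kappa^2\|h\|^2,\kappa\|Ah\|^2\}\le\{2(1+\epsilon)^2+o_P(1)\}\,\sigma^2s_1\log(p/s).
\]
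\end{lemma}

\begin{proof}
By scaling take $\sigma=1$. Call the support set $S$, and put
\[
\Omega^2=\sum_{j\le s_1}\omega_j^2\sim2(1+\epsilon)^2s_1\log(p/s),\qquad
R(h)=\sum_j\omega_{s_1+j}|h_{S^c}|_{(j)}.
\]
Rearrangement gives $\|u\|_\omega-\|u+h\|_\omega\le\Omega\|h\|-R(h)$ and $R(h)\le\|h\|_\omega\le\Omega\|h\|+R(h)$.

The entries of $x=A^Tg$ are standard normal. By Markov's inequality, with probability at least $1/2$,
\[
\sum_j\exp\{x_j^2/(2+2\epsilon)\}\le6p/\epsilon,\qquad\|x_S\|^2\le4s_1.
\]
On this event $|x|_{(j)}\le\omega_j/\sqrt{1+\epsilon}$ for all $j$. Also
\[
\sum_j(\omega_j-\omega_{s_1+j})^2\le C\sum_j\log^2(1+s_1/j)\le Cs_1.
\]
By Gaussian concentration, the distance $\zeta$ from $g$ to this event has bounded mean. Hence, for all $h$,
\[
g^TAh\le(1+\epsilon)^{-1/2}R(h)+C\sqrt{s_1}\|h\|+\zeta\|Ah\|.
\]
This proves $\E\|g\|_*=O(1)$. For $g'=g+\rho$ it gives, uniformly in $h$,
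\begin{equation}\label{noise}
g'^TAh\le\{(1+\epsilon)^{-1/2}+o_P(1)\}R(h)+o_P(\sqrt H)(\|h\|+\|Ah\|).
\end{equation}
Moreover $\|g'\|/\sqrt n\to1$ in probability.

Now let $h$ be the error. Optimality and convexity give $R(h)-\Omega\|h\|\le\sqrt n\,g'^TAh/\|g'\|$. With \eqref{noise}, this yields $\|h\|_\omega\le C\sqrt H(\|h\|+\|Ah\|)$ w.h.p. So either $\|Ah\|\ge\|h\|$ or $h\in\mathcal K(2C)$. In both cases $\|Ah\|^2\ge\{\kappa-o(1)\}\|h\|^2$.

Put $t=\|g'-Ah\|/\sqrt n$. The first-order condition gives
\[
\|Ah\|^2\le g'^TAh+t\{\Omega\|h\|-R(h)\},
\]
which also holds when $t=0$. Since $t\le2+\|Ah\|/\sqrt n$ w.h.p.\ and $H=o(n)$, we first obtain $\|Ah\|=O_P(\sqrt H)$. It follows that $\cN(h)=O_P(H)$ and $t\to1$ in probability. After inserting \eqref{noise}, the coefficient of $R(h)$ is negative w.h.p. Hence $\|Ah\|\le\{1+o_P(1)\}\Omega/\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{rmt}
Assume Conditions \ref{c2} and \ref{c4}, and put $K=E_2E_2^T/n$. There is a compactly supported, positive semidefinite matrix measure $\nu$ such that, for every continuous $f$,
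\[
n^{-1}\tr f(K)\to\int f\,d\mu,\qquad n^{-1}E_1^Tf(K)E_1\to\int f\,d\nu
\]
in probability. The part of $\nu$ that is absolutely continuous with respect to $\mu$ has density $\Gamma$. Moreover $\Gamma_0\preceq\cI^{-1}\preceq\lim W^T\Sigma W$.
\end{lemma}

\begin{proof}
We have $\|K\|\le C$ w.h.p. Put $S=E_2^TE_2/n$ and fix $\zeta$ with $\operatorname{Im}\zeta>0$. For $c>0$, the first limit is the Marchenko--Pastur theorem (Silverstein, 1995). By Theorem 1 of Rubio and Mestre (2011), bounded deterministic vectors $x,x'$ satisfy
\[
x^T\big[\zeta(S-\zeta I)^{-1}+\{I+m(\zeta)\Sigma_2\}^{-1}\big]x'\to0.
\]
For $c=0$, both facts follow from $m(\zeta)=-1/\zeta$, $\operatorname{rank}K=o(n)$ and $\|S-\Sigma_2\|=o_P(1)$. Using \eqref{reg} and conditioning on $E_2$,
\begin{align*}
n^{-1}E_1^T(K-\zeta I)^{-1}E_1&=m(\zeta)\Gamma_0+B^TS(S-\zeta I)^{-1}B+o_P(1)\\
&\to m(\zeta)\Gamma_0+\int\frac{m(\zeta)\,G(dt)}{1+t\,m(\zeta)}.
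\end{align*}
This proves the second limit and identifies the Stieltjes transform of $\nu$. Its imaginary part, divided by $\operatorname{Im}m(\zeta)$, equals $\Gamma_0+\int|1+t\,m(\zeta)|^{-2}G(dt)$.

By the relative Fatou theorem (Doob, 1959), the ratio of the Poisson integrals of $\nu$ and $\mu$ converges $\mu$-almost everywhere to the density of the absolutely continuous part. That density is therefore $\Gamma$. Finally $\Gamma\succeq\Gamma_0$, and convexity of the matrix inverse gives $\cI^{-1}\preceq\int\Gamma\,d\mu\preceq\nu(\R)=\lim W^T\Sigma W$.
\end{proof}

The next lemma is deterministic. Its first inequality is the usual consequence of convexity and group invariance, as in Lewis (1996). Write $I_j=[(j-1)\delta,j\delta)$ for $0<\delta<1$.

\begin{lemma}\label{rigid}
Let $\Phi(S,N)$ be a differentiable convex function of a symmetric $d\times d$ matrix $S$ and a $d\times r$ matrix $N$. Suppose that $\Phi(RSR^T,RN)=\Phi(S,N)$ for every orthogonal $R$, and that $\|\nabla_S\Phi\|$ and $\|\nabla_N\Phi\|_F$ are at most $C_0$. Let $0\preceq S\preceq C_0I$ and $\|N\|_F\le C_0$, and let $Q_j$ be the spectral projection of $S$ on $I_j$. If $N^TQ_jN=N'^TQ_jN'$ for all $j$, then
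\[
|\Phi(S,N)-\Phi(S,N')|\le C\sqrt\delta,
\]
where $C$ depends only on $C_0$ and $r$.
\end{lemma}

\begin{proof}
Put $M=\nabla_S\Phi(S,N)$. For every orthogonal $R$,
\begin{equation}\label{sub}
\langle M,R^TSR-S\rangle\le\Phi(R^TSR,N)-\Phi(S,N)=\Phi(S,RN)-\Phi(S,N)\le2C_0^2.
\end{equation}
We shall also use that, for any matrix $D$, the nuclear norm of $R^TDR-D$ is at most $4\|D\|\operatorname{rank}(R-I)$.

We first show that $M$ is nearly scalar on most blocks. Let $j_1<\dots<j_m$ index the blocks of dimension at least two, so that $m\le C/\delta$. Let $\lambda_i^+$ and $\lambda_i^-$ be the largest and smallest eigenvalues of the compression of $M$ to block $j_i$, with orthonormal eigenvectors $y_i^\pm$. We claim that
\begin{equation}\label{spread}
\delta\sum_i(\lambda_i^+-\lambda_i^-)\le C\sqrt\delta.
\end{equation}
Put $L=\lceil\delta^{-1/2}\rceil$. The claim is clear if $m\le L$. Otherwise, let $R$ exchange $y_i^+$ and $y_{i+L}^-$ for each $i\le m-L$ with $\lambda_i^+>\lambda_{i+L}^-$, and let it fix the orthogonal complement of these vectors. With $S_0=\sum_jj\delta Q_j$,
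\begin{align*}
\langle M,R^TS_0R-S_0\rangle&=\sum_{i\le m-L}(j_{i+L}-j_i)\,\delta\,(\lambda_i^+-\lambda_{i+L}^-)_+\\
&\ge L\delta\Big\{\sum_i(\lambda_i^+-\lambda_i^-)-2LC_0\Big\}.
\end{align*}
Replacing $S_0$ by $S$ changes the left side by at most $4C_0m\delta\le C$. By \eqref{sub}, the left side of \eqref{spread} is thus at most $C/L+2C_0L\delta$. This proves the claim.

The Gram matrices of $Q_jN$ and $Q_jN'$ agree. So there is a block diagonal orthogonal $R$ with $RN=N'$ whose blocks satisfy $\operatorname{rank}(R_j-I)\le2r$. Each block of $R^TSR-S$ has trace zero and nuclear norm at most $8r\delta$. Its inner product with $M$ is therefore at most $8r\delta(\lambda_i^+-\lambda_i^-)$ in absolute value for block $j_i$, and is zero for the other blocks. By \eqref{sub} and \eqref{spread}, $\Phi(S,N')-\Phi(S,N)\ge-C\sqrt\delta$. Exchanging $N$ and $N'$ completes the proof.
\end{proof}

\begin{lemma}\label{lan}
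Assume Conditions \ref{c2} and \ref{c4}, with $H\to\infty$ and $H=o(n)$. Let $O$ be a uniform orthogonal matrix of order $q-r$. Given $O$, let $E_2$ have independent $N(0,O\Sigma_2O^T)$ rows, and let $E_1=E_2OB+E_0$, where $E_0$ is independent and distributed as in \eqref{reg}. Let $\ell$ be the logarithm of the conditional density of $E_1$ given $E_2$ alone.

Let $a\in\R^r$ be deterministic with $\|a\|^2\asymp H$, and put $\iota=a^T\cI a$. Let $\mathcal X$ be a deterministic set of vectors in $\R^n$ of length at most $2$, with $\log|\mathcal X|=O(H)$. Then, on an enlarged space, there is $g\sim N(0,I_n)$ such that
\[
\max_{x\in\mathcal X}\Big|\ell(E_1+xa^T)-\ell(E_1)+\sqrt\iota\,x^Tg+\frac\iota2\|x\|^2\Big|=o_P(H).
\]
\end{lemma}

\begin{proof}
Multiplying $E_1$, $B$, $E_0$ and $a^T$ on the right by $\Gamma_{0n}^{-1/2}$ changes $\iota$ by $o(H)$. We may therefore assume $\Gamma_{0n}=I$.

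Fix $\delta=2^{-i}\delta_0$, where $\delta_0<1$ is chosen so that no positive multiple of any such $\delta$ is an atom of $\mu$ or $\nu$. In this proof the constants $C$ do not depend on $\delta$. We work on the event $\|E_1\|_F+\|E_2\|\le C\sqrt n$, which holds w.h.p.

Decompose $\R^n$ into the spectral subspaces of $K=E_2E_2^T/n$ for the intervals $I_j$, omitting empty ones. Let $n_j$ be their dimensions, and let $y_j\in\R^{n_j\times r}$ be the corresponding blocks of $y\in\R^{n\times r}$. With $\varphi$ the standard Gaussian density, put
\[
\Lambda(y)=\ell(y)-\log\varphi(y)
=\log\E\big[\exp\{\langle y,E_2OB\rangle-\|E_2OB\|_F^2/2\}\mid E_2\big].
\]
This function is convex and $C\sqrt n$-Lipschitz. Let $\chi(t)=t-1-\log t$ for $t\ge1$, and $\chi(t)=0$ otherwise. Define
\[
G_j(y)=y_j^Ty_j/n_j,\qquad U(y)=\sum_j\frac{n_j}2\tr\chi\{G_j(y)\}.
\]
The $j$th block of $\nabla U(y)$ is $y_j-y_j(G_j\vee I)^{-1}$, where the maximum acts on eigenvalues. This map transforms the singular values of $y_j$ by the $2$-Lipschitz function $(t-n_j/t)_+$. Hence $\nabla U$ is $2$-Lipschitz in Frobenius norm.

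\medskip
\textit{Step 1. $U$ is almost an upper bound for $\Lambda$.} With $S=E_2^TE_2/n$, we have $\Lambda(y)=n\Phi(S,E_2^Ty/n)$ up to a term free of $y$, where
\[
\Phi(S,N)=\frac1n\log\int\exp\Big\{n\langle N,OB\rangle-\frac n2\big\langle S,O(\Sigma_2^{-1}+BB^T)O^T\big\rangle\Big\}\,dO.
\]
This function satisfies the assumptions of Lemma \ref{rigid}.

Fix $y$ with $\|y-E_1\|_F\le2\sqrt n$. Round each squared singular value of $E_2/\sqrt n$ down to a multiple of $\delta$, in the second argument of $\Phi$ only. This moves that argument by at most $C\sqrt\delta$. After rounding, its $j$th block Gram matrix is $(j-1)\delta\,y_j^Ty_j/n$, which is unchanged when the blocks $y_j$ are rotated. Let $\bar\Lambda$ be the average of $\Lambda$ over independent uniform orthogonal transformations of the blocks. Lemma \ref{rigid} gives
\[
|\Lambda(y)-\bar\Lambda(y)|\le C\sqrt\delta\,n.
\]

The function $\bar\Lambda$ is convex, $C\sqrt n$-Lipschitz and invariant under block rotations. Jensen's inequality gives $\int e^{\bar\Lambda}\varphi\le1$. Consequently $\E_{\mathsf Q}\bar\Lambda\le\mathrm{KL}(\mathsf Q\,\|\,\varphi)$ for every Gaussian law $\mathsf Q$.

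Choose $\mathsf Q$ with independent blocks. If $n_j>\sqrt n$, block $j$ has independent $N(0,G_j(y)\vee I)$ rows. Otherwise it equals $y_j$ plus standard Gaussian noise. Then $\mathrm{KL}(\mathsf Q\,\|\,\varphi)\le U(y)+O(\sqrt n\log n)$.

By convexity, $\E_{\mathsf Q}\bar\Lambda$ does not increase when we remove the noise from the small blocks and lower the covariances of the large blocks to $G_j(y)$. A large block then equals $N_jG_j(y)^{1/2}$, with $N_j$ standard Gaussian. Replacing $N_j$ by $\sqrt{n_j}$ times its polar factor moves the block by $O(n^{1/4})$ in expectation, and turns it into a rotation of $y_j$. Hence $\E_{\mathsf Q}\bar\Lambda\ge\bar\Lambda(y)-o(n)$. For large $n$ we conclude that
\begin{equation}\label{env}
\Lambda(y)\le U(y)+C\sqrt\delta\,n\qquad\text{whenever }\|y-E_1\|_F\le2\sqrt n.
\end{equation}

\medskip
\textit{Step 2. The bound is almost attained at $E_1$.} The law of $(K,E_1)$ does not depend on $O$, so Lemma \ref{rmt} applies. If $\mu(I_j)>0$, put $\Gamma_j=\nu(I_j)/\mu(I_j)\succeq I$; then $G_j(E_1)\to\Gamma_j$ in probability. If $\mu(I_j)=0$, then $n_j=o_P(n)$, and we put $\Gamma_j=(n/n_j)I$.

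Let $\varphi_1$ be the centered Gaussian density with row covariance $\Gamma_j$ in block $j$. It depends only on $E_2$, so Markov's inequality gives $\ell(E_1)\ge\log\varphi_1(E_1)-O_P(1)$. Therefore
\begin{align*}
\Lambda(E_1)&\ge\sum_j\frac{n_j}2\big[\tr\{G_j(E_1)(I-\Gamma_j^{-1})\}-\log\det\Gamma_j\big]-O_P(1)\\
&\ge U(E_1)-o_P(n).
\end{align*}
By the Lipschitz bounds, w.h.p.\ $\Lambda(y)\ge U(y)-C\sqrt\delta\,n$ for all $y$ with $\|y-E_1\|_F\le\sqrt{\delta n}$. For such $y$ and any $D$ with $\|D\|_F=\delta^{1/4}\sqrt n$, convexity and \eqref{env} give
\[
\langle\nabla\Lambda(y),D\rangle\le\Lambda(y+D)-\Lambda(y)\le\langle\nabla U(y),D\rangle+\|D\|_F^2+C\sqrt\delta\,n.
\]
Hence $\|\nabla\Lambda(y)-\nabla U(E_1)\|_F\le C\delta^{1/4}\sqrt n$.

Put $\Xi=E_1-\nabla U(E_1)$. Its $j$th block has operator norm at most $\sqrt{n_j}$, and in probability
\[
\Xi^T\Xi/n\to\cI_\delta=\sum_{j:\,\mu(I_j)>0}\mu(I_j)\Gamma_j^{-1}.
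\]
Write $\E'$ for expectation given $(E_1,E_2)$, and let $\Psi(D)=\log\E'\exp\langle D,\Xi-E_0\rangle$. By Bayes' formula, $\Psi(D)=\Lambda(E_1+D)-\Lambda(E_1)-\langle D,\nabla U(E_1)\rangle$. Thus
\begin{gather}
\ell(E_1+D)-\ell(E_1)=\Psi(D)-\langle D,\Xi\rangle-\|D\|_F^2/2,\label{ident}\\
\|\nabla\Psi(D)\|_F\le C\delta^{1/4}\sqrt n\qquad\text{for }\|D\|_F\le\sqrt{\delta n},\label{grad}
\end{gather}
the second statement holding w.h.p.

\medskip
\textit{Step 3. Passing from scale $n$ to scale $H$.} The law of $(E_1,E_2)$ is invariant under rotations of $\R^n$, and the construction above is equivariant. We may therefore condition on $(E_1,E_2)$ and apply an independent uniform rotation to $\mathcal X$. Each $x$ is then uniform on a sphere of radius at most $2$. Write $\E_x$ for the average over that sphere.

By \eqref{grad} and concentration on the sphere, $\Psi(xa^T)$ is sub-Gaussian about its mean with variance proxy $C\sqrt\delta\,H$. In particular, its mean is within $C\sqrt\delta\,H$ of $\log\E_xe^{\Psi(xa^T)}$. A union bound gives, w.h.p.,
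\begin{equation}\label{union}
\max_{x\in\mathcal X}\big|\Psi(xa^T)-\log\E_xe^{\Psi(xa^T)}\big|\le C\delta^{1/4}H.
\end{equation}

Put $\xi=(\Xi-E_0)a$ and $V=\|\xi\|^2/(2n)$. On our event, $V\le CH$ for every value of $O$. With $\lambda=\|x\|^2V$,
\[
\E_xe^{x^T\xi}=\sum_{j\ge0}\frac{\lambda^j}{j!}\prod_{0\le i<j}(1+2i/n)^{-1}\in\big[e^{\lambda-\lambda^2/n},\,e^\lambda\big].
\]
The lower bound follows from Jensen's inequality for the Poisson law. Since $H=o(n)$,
\begin{equation}\label{anneal}
\log\E_xe^{\Psi(xa^T)}=\log\E'e^{\|x\|^2V}+o(H).
\end{equation}

Let $V_0=(\|a\|^2-\|\Xi a\|^2/n)/2$, and note that
\[
2nV=\|E_0a\|^2-\|\Xi a\|^2+2(\Xi a)^T\xi.
\]
Unconditionally, $\|E_0a\|^2$ has the law of $\|a\|^2\chi_n^2$. Markov's inequality therefore gives
\[
\E'\|E_0a\|^2/n=\|a\|^2+o_P(H),\qquad\log\E'e^{4\|E_0a\|^2/n}\le4\|a\|^2+o_P(H).
\]
For the cross term, $\E'\xi=\nabla\Psi(0)a$ and $\log\E'e^{8(\Xi a)^T\xi/n}=\Psi(8\Xi aa^T/n)$. The last argument has norm $O(H/\sqrt n)=o(\sqrt n)$, so \eqref{grad} applies to both expressions. Using the Cauchy--Schwarz inequality for the exponential moment, we obtain w.h.p.
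\[
\E'V\ge V_0-C\delta^{1/4}H,\qquad\tfrac14\log\E'e^{4V}\le V_0+C\delta^{1/4}H.
\]
For $0\le t\le4$, Jensen's inequality places $\log\E'e^{tV}$ between $t\,\E'V$ and $(t/4)\log\E'e^{4V}$. Combining this with \eqref{ident}, \eqref{union} and \eqref{anneal} gives, w.h.p.,
\[
\max_{x\in\mathcal X}\Big|\ell(E_1+xa^T)-\ell(E_1)+x^T\Xi a+\frac{\|x\|^2\|\Xi a\|^2}{2n}\Big|\le C\delta^{1/4}H.
\]

The vector $\Xi a$ is spherically distributed, so it equals $\|\Xi a\|g/\|g\|$ for a standard Gaussian vector $g$. Also $\max_{x\in\mathcal X}|x^Tg|=O_P(\sqrt H)$ and $\|\Xi a\|^2/n=a^T\cI_\delta a+o_P(H)$.

The partitions are nested as $\delta$ is halved. By martingale convergence, the step function with values $\Gamma_j$ tends to $\Gamma$ almost everywhere with respect to $\mu$. Since $\Gamma_j^{-1}\preceq I$, it follows that $\cI_\delta\to\cI$. Letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof.
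\end{proof}

\end{document}
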